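# Ascent paths and the solution set in multiset partitioning of dense graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic programming formulation of multiset graph partitioning is studied for unweighted graphs and the unit diagonal. If an $n$-vertex graph has minimum degree at least $(1-1/M)n$, where $M$ is the largest set size, then every feasible point is joined to a global maximizer by a path on which the objective never decreases. For $k$ sets of equal size, this is the degree bound of the Hajnal–Szemerédi theorem, and it is sharp. If the sizes are equal, the minimum degree exceeds this bound by $j\ge1$, and $n$ is large relative to $k$, then the set of global maximizers is $(j-1)$-connected. In general it is not $j$-connected.

**Key words:** Graph partitioning, quadratic programming, path matrices, equitable coloring, Hom complex

**AMS(MOS) subject classifications:** 90C20, 90C35, 05C15, 05E45

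## 1. Introduction

Let $G$ be a simple graph with vertex set $V=\{1,\dots,n\}$ and adjacency matrix $\mathbf A_0$, and let $\mathbf m$ be a vector of $k\ge2$ positive integers with sum $n$. Hager and Krylyuk [7, 8] showed that a partition of $V$ into sets of sizes $m_1,\dots,m_k$ with the fewest cut edges is obtained from the program

$$
\text{maximize trace }\mathbf X^\top\mathbf A\mathbf X\quad\text{subject to}\quad \mathbf{X1}=\mathbf 1,\quad \mathbf X^\top\mathbf 1=\mathbf m,\quad \mathbf X\ge\mathbf 0. \tag{1}
$$

Here $\mathbf A=\mathbf A_0+\mathbf D$, where $\mathbf D$ is diagonal and $d_{ii}+d_{jj}\ge2a_{ij}$. We take $\mathbf D=\mathbf I$. The partitions are the feasible 0/1 matrices.

The local maximizers of (1) are characterized in [8]; see also [6]. However, a local maximizer need not be a dead end. It may lie on a plateau from another part of which the objective rises, as was noticed for $k=2$ in [9]. This suggests two questions. When can a global maximizer be reached from every feasible point without ever descending? And when can one pass from any global maximizer to any other without descending?

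We answer these questions in terms of the minimum degree. Let $H$ be the complement of $G$, let $\Delta$ be the maximum degree of $H$, and put $M=\max_l m_l$. On the feasible set,

$$
\operatorname{trace}\mathbf X^\top\mathbf A\mathbf X=\sum_l m_l^2-2F(\mathbf X),\qquad F(\mathbf X)=\sum_{uv\in E(H)}\ \sum_l x_{ul}x_{vl}.
$$

Thus (1) minimizes $F\ge0$. The graph $G$ has minimum degree at least $(1-1/M)n$ exactly when

$$
(\Delta+1)M\le n. \tag{2}
$$

In Section 2 we show that under (2), every feasible point is joined to a zero of $F$ by a path on which $F$ never increases. This holds for all $n$, $k$ and $\mathbf m$, although nonglobal local maximizers do occur. The conclusion can fail if one edge is removed from $G$, or if $\mathbf D=d\mathbf I$ with $d>1$.

In Section 3 we suppose that the slack in (2) and all the set sizes exceed a constant depending only on $k$. We show that the solution set of (1) is then $(k-\Delta-2)$-connected and that every nonempty superlevel set is path connected. For sets of equal size, this applies whenever $k\ge\Delta+2$ and $n$ is large relative to $k$.

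The existence of a zero of $F$ under (2) is known. For equal sizes it is the Hajnal–Szemerédi theorem [10], which has short proofs in [5, 12, 13]. For unequal sizes it was conjectured by Kuchukova, Perkins and Povill [14] and proved by Birken [3]. The counting in our Lemma 2.3 follows Kierstead and Kostochka [12, 13], whose argument is also the basis of [3]. Their recolorings pass through sets of the wrong sizes, and the new task here is to remain feasible and monotone. Without size constraints, the connectivity bound $k-\Delta-2$ for the complex of colorings was conjectured by Babson and Kozlov [1] and proved by Čukić and Kozlov [4]. We use their theorem, and show that the bound survives when all the sizes are fixed. Related work includes the use of bounded recoloring moves to equalize color classes [2] and the sampling of equitable colorings for $k>2\Delta$ [14].

## 2. Ascent paths

From now on, adjacency and distance refer to $H$. We write $d(v,W)$ for the number of neighbors of $v$ in $W$. Given a partition $V_1,\dots,V_k$, let $V(v)$ be the set containing $v$. A *conflict* is an edge with both ends in the same set, so $F$ counts the conflicts of a partition.

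Let $v_1,\dots,v_p$, $p\ge2$, lie in distinct sets, and put $v_{p+1}=v_1$. The *exchange* $(v_1,\dots,v_p)$ moves each $v_i$ to $V(v_{i+1})$. It changes the 0/1 matrix $\mathbf X$ by a path matrix $\mathbf P$ in the sense of [8], and we identify it with the feasible segment $\mathbf X+\alpha\mathbf P$, $0\le\alpha\le1$. Expanding $F$ column by column gives

$$
F(\mathbf X+\alpha\mathbf P)=F(\mathbf X)+\alpha\sum_{i}\big[d(v_i,V(v_{i+1}))-d(v_i,V(v_i))\big]-\alpha^2\,\#\{i:v_iv_{i+1}\in E(H)\}. \tag{3}
$$

**Theorem 2.1.** *Suppose that (2) holds and $\mathbf X$ is a feasible 0/1 matrix with $F(\mathbf X)>0$. Then there is a sequence of at most $2k-1$ exchanges, starting at $\mathbf X$, such that $F$ is strictly decreasing along the last and constant along the others.*

The proof reduces to the case of a single conflict, which we treat in three lemmas. In these lemmas (2) holds, the only conflict is $uu'$, and the end $u$ is *marked*. An exchange is *finishing* if $F$ decreases strictly from 1 to 0 along it.

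A vertex *can enter* a set $W$ if it is not in $W$ and has no neighbor in $W$. A *chain* is a sequence $v_1,\dots,v_p$, $p\ge1$, of vertices in distinct sets such that $v_i$ can enter $V(v_{i+1})$ for $i<p$. An *exit* is a chain whose last vertex can enter $V(u)$ and which avoids $V(u)$, except that its first vertex may be $u$.

Suppose that a chain runs from $u$ to a vertex $y\ne u$ with no neighbor in $V(u)-u$. By (3), $F$ equals $1-\alpha$ or $1-\alpha^2$ along the corresponding exchange, which is therefore finishing. In particular, an exit starting at $u$ gives a finishing exchange.

Script letters denote families of sets of the partition, not including $V(u)$. A family is identified by its column indices, so it remains defined after an exchange. The union of $\mathcal B$ is written $B$, and $B^+=B+u$. Since $n\le|B|+(k-|\mathcal B|)M$, condition (2) gives

$$
\Delta+1\le |B|/M+k-|\mathcal B|. \tag{4}
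$$

An *outlet* of $\mathcal B$ is a vertex of $B^+$ that can enter a set outside $\mathcal B$. The family is *closed* if it has no outlet, that is, if every vertex of $B^+$ has a neighbor in every set outside $\mathcal B$. In this case, no exit meets $B^+$. The family is *open* if it has an outlet and the following hold:

(O1) $d(v,B)\le|B|/M$ for each $v\in B$.

(O2) Each outlet begins an exit whose other vertices lie outside $B$.

Finally, $\mathcal C$ always denotes the family of sets other than $V(u)$ that are met by chains starting at $u$. It is contained in every closed family. Each vertex of $C^+$ is the end of a chain from $u$. If there is no finishing exchange, then each vertex of $C^+$ has a neighbor other than $u$ in every set outside $\mathcal C$.

**Lemma 2.2.** *Let $\mathcal B$ be closed, and let $u=v_1,\dots,v_p=y$ be a chain. Suppose that $y$ has exactly one neighbor $w$ in a set $W\ne V(u)$ outside $\mathcal B$, and that $z_1,\dots,z_q$ is an exit with $z_1\in W$. Consider the exchange $(v_1,\dots,v_p,z_1,\dots,z_q)$.*

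(a) *If $z_1=w$, the exchange is finishing.*

(b) *If $z_1\ne w$, then $F=1$ along the exchange, and afterwards the only conflict is $yw$. If $y$ is now marked, then $B^+$ is unchanged, $z_q,\dots,z_1$ is an exit, and $\mathcal B$ is either closed or open.*

*Proof.* The chain lies in $B^+$ and the exit avoids $B^+$, so the exchange is well defined. The linear coefficient in (3) vanishes: there is a term $-1$ because $u$ leaves $u'$, and a term $+1$ because $y$ joins $w$. The only consecutive vertices that can be adjacent are $y$ and $z_1$. Hence $F=1-\alpha^2$ if $z_1=w$, and $F=1$ otherwise.

In case (b), $u$ takes the place of $y$ in $B^+$ as an unmarked vertex, unless $y=u$, so $B^+$ is unchanged. Each $z_i$ has been replaced by a vertex not adjacent to it, so it can enter the set that it left. Thus $z_q,\dots,z_1$ is an exit.

Before the exchange, every vertex of $B^+$ had a neighbor in each of the $k-|\mathcal B|-1$ sets outside $\mathcal B\cup\{V(u)\}$. By (4), it has at most $|B|/M$ neighbors in $B^+$, which gives (O1). An outlet $v$ in the new partition can only enter a set outside $\mathcal B$ that has changed. This is either $W$ or the set now containing some $z_i$. Hence $v$, or $v,z_i,\dots,z_1$, is an exit, which gives (O2). □

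**Lemma 2.3.** *Suppose that $\mathcal S$ is open and there is no finishing exchange. Then there are a closed family $\mathcal B\subset\mathcal S$, a set $W\in\mathcal S\setminus\mathcal B$, and a vertex $w\in W$ such that:*

(a) *two distinct nonadjacent vertices $y_1,y_2\in C^+$ both have $w$ as their only neighbor in $W$;*

(b) *$w$ has a neighbor in every set outside $\mathcal B\cup\{W\}$;*

(c) *some vertex of $W-w$ begins an exit.*

*Proof.* A *route* is a chain in $S$ that ends at an outlet of $\mathcal S$. A tail of a route is a route, and by (O2) every route extends to an exit. Let $\mathcal A$ consist of the sets in which a route starts, and put $\mathcal B=\mathcal S\setminus\mathcal A$. No exit starts at $u$, so $u$ is not an outlet of $\mathcal S$ and cannot enter a set of $\mathcal A$. It follows that $\mathcal A$ is nonempty and $\mathcal B$ is closed.

For $U\in\mathcal A$, let $\mathcal A_U$ consist of the other sets of $\mathcal A$ from which every route meets $U$. If all the $\mathcal A_U$ are empty, put $\mathcal T=\mathcal A$. Otherwise, let $\mathcal T$ be a smallest nonempty $\mathcal A_U$. In either case,

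$$
\mathcal A_W=\emptyset\quad\text{for each }W\in\mathcal T. \tag{5}
$$

Indeed, in the second case a route from $W$ has a tail that starts in $U$ and avoids $W$, so $U\notin\mathcal A_W$. Also, every route that meets $W$ meets $U$. Hence $\mathcal A_W\subset\mathcal A_U\setminus\{W\}$, and (5) follows from minimality.

Put $\tau=|\mathcal T|$, $\beta=|B|/M$ and $\gamma=|C|/M$, and take any $W\in\mathcal T$. Call a vertex of $W$ *stuck* if it has a neighbor in every set outside $\mathcal B\cup\{W\}$, and *loose* otherwise. By (5), the loose vertices are exactly those that begin a route. Their number $\lambda$ is therefore positive, and each of them begins an exit. By Lemma 2.2(a), if a vertex of $C^+$ has exactly one neighbor in $W$, then that neighbor is stuck. Consequently, it suffices to find $W\in\mathcal T$ and $w\in W$ satisfying (a). Suppose that there are none.

By (4), a stuck vertex has at most $\beta$ neighbors in $B$. We claim that every $v\in W$ has at most $\beta+\tau$. If $\mathcal T=\mathcal A$, this follows from (O1) for $\mathcal S$. If $\mathcal T=\mathcal A_U$, then $v$ is not an outlet of $\mathcal S$ and cannot enter a set of $\mathcal A\setminus(\mathcal T\cup\{U\})$, since either would give a route from $W$ avoiding $U$. Thus $v$ has neighbors in all but at most $\tau+1$ of the sets outside $\mathcal B$, and the claim follows from (4).

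There are therefore at most $|B|+\lambda\tau$ edges between $W$ and $B$. Since $\mathcal B$ is closed,

$$
\text{at most }\lambda\tau\text{ vertices of }B\text{ have two or more neighbors in }W. \tag{6}
$$

For $y\in C^+$, let $s(y)$ be the number of sets of $\mathcal T$ in which $y$ has exactly one neighbor. Counting the neighbors of $y$ gives

$$
d(y,C^+)+(k-|\mathcal C|)+(\tau-s(y))\le\Delta .
$$

With (4) applied to $\mathcal C$, this becomes

$$
s(y)\ge\tau-\gamma+d(y,C^+)+1. \tag{7}
$$

Since $s(y)\le\tau$, we have $d(y,C^+)+1\le\gamma$. In particular, every clique in $C^+$ has at most $\gamma$ vertices.

By our supposition, the vertices of $C$ whose only neighbor in $W$ is a given stuck vertex form a clique. Hence at most $(M-\lambda)\gamma=|C|-\lambda\gamma$ vertices of $C$ have exactly one neighbor in $W$. The others, at least $\lambda\gamma$ in number, have two or more. By (6), $\gamma\le\tau$.

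Let $I$ be a maximal independent subset of $C^+$. Then

$$
\sum_{y\in I}\big(d(y,C^+)+1\big)\ge|C^+|=\gamma M+1,
$$

and so $|I|>M$. Summing (7) over $I$ gives

$$
\sum_{y\in I}s(y)\ge M(\tau-\gamma)+\gamma M+1>\tau M.
$$

The sets of $\mathcal T$ contain at most $\tau M$ vertices. Hence two vertices of $I$ have the same unique neighbor in one of these sets, which is a contradiction. □

In the situation of Lemma 2.3, an exchange can put $y_1$ in $W$, and then $y_2$ is kept out of $W$ only by $w$. It is tempting to let $y_2$ enter while $w$ leaves and the conflict is passed to another set. By (3), however, this gives $F=1+\alpha-\alpha^2$, which is not monotone. The next lemma lets us first replace $w$ by a vertex of our choice.

**Lemma 2.4.** *Suppose that $\mathcal B$ is closed, there is no finishing exchange, and $z$ can enter $V(u)$. Then there is an exchange as in Lemma 2.2(b) with $z_q=z$.*

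*Proof.* Let $\mathcal D$ consist of the sets in which an exit ending at $z$ starts. This family contains $V(z)$ and is disjoint from $\mathcal B\cup\{V(u)\}$. Every vertex outside $D\cup V(u)$ has a neighbor in each set of $\mathcal D$, since otherwise it would begin such an exit.

It suffices to show that some vertex of $C^+$ has exactly one neighbor in some set of $\mathcal D$. Suppose instead that each has at least two in every set of $\mathcal D$. Counting the neighbors of $u$ gives $\Delta\ge k-|\mathcal C|+|\mathcal D|$, so by (4),

$$
|C|\ge(|\mathcal D|+1)M\ge|D|+|V(u)|.
$$

The number of edges leaving any one set of $\mathcal D$ is then at least

$$
\big(n-|D|-|V(u)|\big)+|C|\ge n>\Delta M,
$$

which is impossible. □

*Proof of Theorem 2.1.* First suppose that there is a single conflict. We show by induction on $|\mathcal S|$ that if $\mathcal S$ is open, then at most $2|\mathcal S|$ exchanges with $F=1$ lead to a partition that has a finishing exchange. We stop as soon as such a partition is reached.

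Take $\mathcal B,W,w,y_1,y_2$ from Lemma 2.3, together with an exit $z_1,\dots,z_q$ where $z_1\in W-w$. Note that $|\mathcal B|<|\mathcal S|$. Apply Lemma 2.2(b) with $y=y_1$. The set $W$ becomes $W'=W-z_1+y_1$, and the conflict is $y_1w$. If $\mathcal B$ is now open, the induction hypothesis applies.

Otherwise $\mathcal B$ is closed. Move the mark from $y_1$ to $w$. We claim that $\mathcal B$ remains closed, for which only $w$ needs to be checked. By Lemma 2.3(b), $w$ has a neighbor in each unchanged set outside $\mathcal B$. It cannot enter the set now containing $z_i$, since $w,z_i,\dots,z_1$ would be an exit from the marked vertex. This proves the claim.

Since $z_1$ can enter $W'$, Lemma 2.4 gives a second exchange, which replaces $w$ by $z_1$ in $W'$. The resulting set is $W-w+y_1$. The vertex $y_2$ still belongs to $B^+$, and by Lemma 2.3(a) it can enter this set. Thus $\mathcal B$ has an outlet, and it is open by Lemma 2.2(b). This completes the induction.

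To start, let $\mathcal S$ consist of all the sets other than $V(u)$. Condition (O1) holds since $\Delta\le n/M-1\le|S|/M$, and (O2) is immediate. Because of the edge $uu'$, the set $V(u)$ and its neighbors comprise at most $(\Delta+1)M-2<n$ vertices, so there is an outlet. Hence $\mathcal S$ is open, and $2k-1$ exchanges suffice.

In the general case, delete from $H$ all the conflicts of $\mathbf X$ but one, and let $F'$ be the resulting function. Condition (2) still holds. Each deleted edge contributes at most 1 to $F$, so

$$
F\le F'+F(\mathbf X)-1
$$

on the feasible set. Along the exchanges constructed for $F'$, we therefore have $F\le F(\mathbf X)$, with strict inequality at the end. Stop after the first exchange along which $F$ is not constant. By (3), $F$ is a nonconstant concave polynomial on this segment with its maximum at $\alpha=0$, so it is strictly decreasing. □

**Corollary 2.5.** *If (2) holds, then every feasible point of (1) is joined to a global maximizer by a feasible polygonal path on which the objective never decreases. In particular, every strict local maximizer is global.*

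*Proof.* Algorithm 3 of [8] leads from any feasible point to a 0/1 point. On each of its segments the objective is convex and has nonnegative initial slope, so it is nondecreasing. Now apply Theorem 2.1 repeatedly until $F=0$. □

We illustrate the hypotheses with two examples. First, let $H$ consist of $M\ge2$ disjoint copies of $K_k$, and take a partition with one vertex of each copy in each set. Add one edge $uu'$ inside a set, so that $\Delta=k$ and (2) just fails. In (3), each vertex other than $u$ and $u'$ contributes 1 to the linear coefficient, and $u$ and $u'$ contribute 0. Thus every exchange has positive slope. By [8, Lemma 2.2], every nonzero feasible direction is a positive combination of exchanges, so the partition is a strict local maximizer. It is not global, since permuting the vertices of one copy removes the conflict.

The second example shows that the constant segments in Theorem 2.1 are needed. Table 1 describes a graph with $\Delta=3$, $k=4$ and $M=8$, so (2) holds. The partition $\mathbf X$ shown there has the single conflict $uu'$.

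**Table 1.** A nonglobal local maximizer

| Set | Vertices | $\mu_l$ |
|---|---|---|
| $V_1$ | $u,u',x_1,\dots,x_4,z_1,z_2$ | $0$ |
| $V_2$ | $w_0,w_1,\dots,w_4,z_3,z_4,z_5$ | $0$ |
| $V_3$ | $c_1,\dots,c_8$ | $1/2$ |
| $V_4$ | $b_1,\dots,b_8$ | $1$ |

The edges of $H$ are:

- $uu'$, $uw_0$, $u'w_0$, $uc_1$, $u'c_2$, $z_3c_1$, $z_3c_2$, and $b_jc_j$ for $1\le j\le8$;
- $x_iw_i$ and all edges from $\{x_i,w_i\}$ to $\{b_{2i-1},b_{2i}\}$, for $1\le i\le4$;
- all edges from $\{z_1,z_4\}$ to $\{c_3,c_4,c_5\}$ and from $\{z_2,z_5\}$ to $\{c_6,c_7,c_8\}$.

For $v\in V_h$, put $\omega_{vl}=d(v,V_l)+\mu_l-d(v,V_h)-\mu_h$. These numbers are nonnegative. They are at least $1/2$ when $l\ne h$ and $v$ belongs to the set $K$ of all $x_i$, $w_i$ and $c_j$. If $\mathbf X+\mathbf Y$ is feasible and $\mathbf y_v$ is row $v$ of $\mathbf Y$, then

$$
F(\mathbf X+\mathbf Y)-F(\mathbf X)=\boldsymbol\omega\cdot\mathbf Y+F(\mathbf Y)\ge\Big(\tfrac14-3\max_{v,l}|y_{vl}|\Big)\sum_{v\in K}\|\mathbf y_v\|_1 .
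$$

Here we used that $\mathbf y_u\cdot\mathbf y_{u'}\ge0$ and that every edge other than $uu'$ meets $K$. Hence $\mathbf X$ is a nonglobal local maximizer. Replacing $\mathbf I$ by $d\mathbf I$, $d>1$, adds to the objective a positive multiple of $\operatorname{trace}\mathbf X^\top\mathbf X$, which is largest exactly at the 0/1 points. Then $\mathbf X$ becomes a strict local maximizer, and Corollary 2.5 fails.

## 3. The solution set

Dropping the size constraints, define

$$
\mathcal H=\{\mathbf X:\mathbf X\ge\mathbf 0,\ \mathbf{X1}=\mathbf 1,\ F(\mathbf X)=0\}.
$$

This is Lovász's complex $\operatorname{Hom}(H,K_k)$. Its cells are products of simplices, one for each row, and its 0/1 points are the proper $k$-colorings of $H$. Write $\sigma(\mathbf X)=\mathbf X^\top\mathbf 1$. Under (2), the solution set of (1) is

$$
\mathcal Z=\{\mathbf X\in\mathcal H:\sigma(\mathbf X)=\mathbf m\}.
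$$

Recall that a nonempty space is *$j$-connected* if its homotopy groups $\pi_0,\dots,\pi_j$ are trivial.

**Theorem 3.1.** *Given $k$ and an integer $r\ge1$, put*

$$
p=k^{4k},\qquad q=4^r r!\,(r+k)+7^rp,\qquad t=k^2(p+q)+1.
$$

*If*

$$
(\Delta+1)M\le n-t\quad\text{and}\quad m_l\ge t\ \text{ for each }l, \tag{8}
$$

*then the inclusion $\mathcal Z\subset\mathcal H$ induces a bijection on $\pi_0$ and isomorphisms on $\pi_i$ for $1\le i<r$.*

Note that (8) implies $\Delta\le k-2$. The proof rests on a procedure that improves the class sizes of any coloring by one unit. It alters a bounded number of vertices, avoids a prescribed set, and keeps the sizes fixed until its final step.

A color $l$ is *oversize* or *undersize* according as $\sigma_l>m_l$ or $\sigma_l<m_l$. The procedure builds a digraph $\Gamma$ on the colors. Each arc $(a,b)$ has a *store* of vertices of color $a$ that can enter color $b$. A *source component* is a strong component that no arc enters. Put $N_i=k^{4k-2i}$.

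**Algorithm 1** (Given a coloring in $\mathcal H\setminus\mathcal Z$ and $Q\subset V$, transfer one unit while avoiding $Q$)

0. Set $T=\emptyset$ and $i=1$, and let $\Gamma$ have no arcs.
1. If every source component contains an oversize color, goto step 5. Otherwise choose a source component $\mathcal A$ containing none, and a color $b\in\mathcal A$.
2. Do the following $kN_i$ times.
   - (a) Choose a vertex $y$ at distance at least 3 from $Q\cup T$, with color outside $\mathcal A$, such that each neighbor of $y$ of color $b$ can enter another color of $\mathcal A$. Add $y$ and its neighbors to $T$.
   - (b) For each neighbor $w$ of color $b$ in turn, choose a color $c\in\mathcal A$ that $w$ can enter, and a simple path from $c$ to $b$ in $\Gamma$. Remove one vertex from the store of each arc on the path. Perform the exchange that moves $w$ to $c$ and moves these vertices along their arcs.
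3. Choose $N_i$ of the vertices $y$ from step 2 that have the same color $a$. Add the arc $(a,b)$ to $\Gamma$, with these vertices as its store.
4. Increment $i$ and goto step 1.
5. Choose a simple path in $\Gamma$ from an oversize color to an undersize color, and simultaneously move one stored vertex along each of its arcs.

**end Algorithm 1**

**Lemma 3.2.** *Suppose that (8) holds, $\mathbf Y\in\mathcal H\setminus\mathcal Z$ is a 0/1 matrix, and $|Q|\le q$. Then there are a set $T$ of at most $p$ vertices, at distance at least 2 from $Q$, and a continuous path $g:[0,2]\to\mathcal H$ with the following properties. The path starts at $\mathbf Y$, only the rows in $T$ vary along it, and*

$$
\sigma(g(s))=\sigma(\mathbf Y)+\max(s-1,0)\,(\mathbf e_b-\mathbf e_a)
$$

*for an oversize color $a$ and an undersize color $b$.*

*Proof.* We check that Algorithm 1 can be carried out. Each new arc enters a source component, so it lowers the number of strong components plus the number of source components. Hence $i<2k$ throughout.

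The number of vertices $y$ chosen after round $i$ is less than $kN_i/(k^2-1)$, and the total number is less than $kp/(k^2-1)$. Each $y$ adds at most $k-1$ vertices to $T$ and uses at most $k-2$ vertices from any one store. Therefore $|T|\le p$ and no store is exhausted.

Next consider step 2(a), and let $h=|\mathcal A|$. Call a vertex of color $b$ *stuck* if it cannot enter another color of $\mathcal A$. A stuck vertex has at most $\Delta+1-h$ neighbors with colors outside $\mathcal A$. The class sizes have not changed, so each color of $\mathcal A$ has at most $M$ vertices. If $h\le\Delta+1$, the number of vertices with color outside $\mathcal A$ and no stuck neighbor is at least

$$
n-hM-(\Delta+1-h)M\ge t.
$$

If $h>\Delta+1$, there are no stuck vertices, and an oversize color already supplies $t$ such vertices. At most $k^2(p+q)<t$ vertices lie within distance 2 of $Q\cup T$. Hence $y$ can be chosen.

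The closed neighborhoods of the chosen vertices $y$ are disjoint, and no edge joins two of them. Also, the neighbors of $y$ of color $b$ are pairwise nonadjacent. Thus in step 2(b), moving one of these neighbors does not affect the colors that another can enter. After step 2(b), $y$ can enter $b$, and no neighbor of $y$ is ever recolored again. So the stores have the required property. The path in step 5 exists because every color is reachable from a source component.

In each move of steps 2(b) and 5, the moving vertices can enter their new colors, and these colors are distinct. Hence the whole segment lies in $\mathcal H$. Let $g$ traverse the exchanges of step 2 on $[0,1]$ and the segment of step 5 on $[1,2]$. □

*Proof of Theorem 3.1.* Let $I$ be a cube of dimension at most $r$. It suffices to show that every map $f:(I,\partial I)\to(\mathcal H,\mathcal Z)$ is homotopic, through such maps, to a map into $\mathcal Z$ [11, Section 4.1]. Define

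$$
\mathcal H_j=\{\mathbf X\in\mathcal H:\|\sigma(\mathbf X)-\mathbf m\|_1\le2j\},
$$

so that $\mathcal H_n=\mathcal H$ and $\mathcal H_0=\mathcal Z$. We assume that $f$ maps into $\mathcal H_j$ for an integer $j\ge1$, and deform it into $\mathcal H_{j-1}$.

For each cell $L$ of $\mathcal H$ and each set $O$ of colors, consider the polytope

$$
\Big\{\mathbf X\in L:\ \sigma_l\ge m_l\ (l\in O),\quad \sigma_l\le m_l\ (l\notin O),\quad \sum_{l\in O}(\sigma_l-m_l)\le j\Big\}.
$$

These polytopes and their faces make $\mathcal H_j$ a polyhedral complex, with $\mathcal Z$ as a subcomplex. The constraints involve sums over two laminar families of entries: the rows, and the columns together with the union of the columns in $O$. Such a system is totally unimodular [15, Theorem 41.11], so all the vertices of the complex are 0/1 matrices.

Moreover, at most $r+k$ rows vary on any cell of dimension at most $r$. To see this, take $\mathbf X$ in the relative interior of the cell, and let $L$ be the smallest cell of $\mathcal H$ containing $\mathbf X$. The given cell lies in $L$ and contains $L\cap\sigma^{-1}(\sigma(\mathbf X))$, which has dimension at least $\dim L-k$. Hence $\dim L\le r+k$, and $L$ is a product of simplices with at most $r+k$ nontrivial factors.

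By cellular approximation, we may assume that $f$ maps into the $r$-skeleton. Triangulate this skeleton without new vertices. Scale $I$ so that it is a union of many unit cubes, and give it the standard triangulation with at most $r!$ maximal simplices in each unit cube. By simplicial approximation, we may then assume that

$$
f(x)=\sum_\nu\lambda_\nu(x)\mathbf Y_\nu .
$$

Here $\nu$ ranges over the grid points, the $\lambda_\nu$ are the barycentric coordinates, and each $\mathbf Y_\nu$ is a 0/1 matrix in $\mathcal H_j$. Both approximations keep the image of $\partial I$ in $\mathcal Z$, and at most $r+k$ rows of $f$ vary on each simplex.

Let $Q_\nu$ be the set of rows of $f$ that vary on the box $\|x-\nu\|_\infty\le2$. Then $|Q_\nu|\le4^rr!\,(r+k)$. Let $\Lambda$ be the set of grid points with $\mathbf Y_\nu\notin\mathcal Z$; none of these lies on $\partial I$. For each $\nu\in\Lambda$ in turn, apply Lemma 3.2 to $\mathbf Y_\nu$. For $Q$, take the union of $Q_\nu$ and the sets $T_{\nu'}$ already chosen with $\|\nu-\nu'\|_\infty\le3$. This union has at most $q$ elements. We obtain a set $T_\nu$ and a path $g_\nu$.

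Put $\phi_\nu(x)=\min\{1,\max\{0,2-\|x-\nu\|_\infty\}\}$, and note that $\phi_\nu=1$ wherever $\lambda_\nu>0$. For $0\le s\le1$, define

$$
f_s(x)=f(x)+\sum_{\nu\in\Lambda}\Big[g_\nu\big(s\phi_\nu(x)+s\lambda_\nu(x)\big)-\mathbf Y_\nu\Big].
$$

This is a homotopy starting at $f$.

We check that $f_s(x)\in\mathcal H$. Only the $\nu$ with $\|x-\nu\|_\infty<2$ contribute at $x$, and their sets $T_\nu$ are pairwise at distance at least 2. For each such $\nu$, the matrix $f(x)$ agrees with $\mathbf Y_\nu$ on $T_\nu$ and its neighbors. On these rows, therefore, $f_s(x)$ agrees with a point of the path $g_\nu$. On the rows outside all these $T_\nu$, it agrees with $f(x)$. Thus on each vertex, and on both ends of each edge, $f_s(x)$ agrees with a point of $\mathcal H$. Hence $f_s(x)\in\mathcal H$.

If $x\in\partial I$, then $\lambda_\nu(x)=0$ for all $\nu\in\Lambda$. The argument of each $g_\nu$ is then at most 1, so the column sums do not change and $f_s(x)\in\mathcal Z$. Finally, for every $x$,

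$$
\sigma(f_1(x))=\sum_{\nu\in\Lambda}\lambda_\nu(x)\,\sigma(g_\nu(2))+\sum_{\nu\notin\Lambda}\lambda_\nu(x)\,\mathbf m .
$$

Each $g_\nu(2)$ lies in $\mathcal H_{j-1}$. By convexity of the norm, so does $f_1(x)$. □

**Corollary 3.3.** *Suppose that (8) holds with $r=k$, so that $t=k^{O(k)}$. Then the solution set of (1) is $(k-\Delta-2)$-connected, and every nonempty superlevel set of (1) is path connected. In particular, this holds when the sizes are equal, $k\ge\Delta+2$, and $n\ge kt$.*

*Proof.* By the theorem of Čukić and Kozlov [4], $\operatorname{Hom}(H,K_k)$ is $(k-\Delta-2)$-connected for every graph $H$ of maximum degree $\Delta$. By Theorem 3.1, so is $\mathcal Z$. Since $\Delta\le k-2$, the set $\mathcal Z$ is path connected. By Corollary 2.5, every point of a superlevel set is joined to $\mathcal Z$ within that set. For equal sizes and $k\ge\Delta+2$, the slack $n-(\Delta+1)M$ is at least $n/k$, so $n\ge kt$ implies (8). □

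We conclude with three examples, all with sets of equal size. If $H$ consists of $M$ disjoint copies of $K_k$, then $k=\Delta+1$ and $\mathcal Z$ consists of $(k!)^M$ isolated points. Thus the condition $k\ge\Delta+2$ cannot be relaxed.

Next, let $H$ consist of $K_{\Delta+1}$ and isolated vertices, where $1\le\Delta\le k-2$ and $n\ge kt$. Then $\mathcal H$ is homotopy equivalent to $\operatorname{Hom}(K_{\Delta+1},K_k)$, which has the homotopy type of a nontrivial wedge of spheres of dimension $k-\Delta-1$ [1]. By Theorem 3.1, $\mathcal Z$ is not $(k-\Delta-1)$-connected. Thus the degree of connectivity in Corollary 3.3 is exact.

Finally, some lower bound on $n$ is necessary. For $k\ge4$, let $H$ consist of $k-4$ copies of $K_{k-1}$ and one copy of $K_{k-2,k-2}$. Then $\Delta=k-2$, $n=k(k-3)$ and $M=k-3$. A column of any $\mathbf X\in\mathcal Z$ has mass at most 1 on each of the $k-4$ cliques. It therefore has mass at least 1 on one side of the bipartite graph, and none on the other. This side cannot change along a path in $\mathcal Z$, but it does change when two columns using opposite sides are interchanged. Hence $\mathcal Z$ is disconnected. The least $t$ for which Corollary 3.3 holds thus lies between $k-2$ and $k^{O(k)}$. We have not determined its order of growth.
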